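\documentclass[11pt,a4paper]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}

\begin{document}

\begin{center}
{\Large\bf Extreme values of the mass distribution associated with\\[2pt] a quasi-copula with constrained margins}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\smallskip

\begin{center}{\bf Abstract}\end{center}

\noindent
We study the extreme masses that an $n$-quasi-copula can give to a box when its $k$-variate margins are constrained; $k=1$ is the unconstrained problem. When these margins are required to be copulas, we find both extremes exactly for every $k<n$, provided that $n\le4$ or $n\ge40$. For $n=4$, the known range $[-9/7,2]$ is unchanged for $k=2$ and shrinks to $[-6/5,4/3]$ for $k=3$. When the margins all equal a given symmetric quasi-copula and $k\le(1/2-\varepsilon)n$, we express the extremes through its diagonal section, up to an exponentially small relative error. When they all equal the product copula, we find the asymptotics of the extremes, with sharp constants, throughout the range $1\le k<n$.
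\bigskip

\section{Introduction}

Quasi-copulas go back to the work of Alsina, Nelsen and Schweizer \cite{ANS} on operations on distribution functions. By \cite{CT,GQRS}, an {\it $n$-quasi-copula} may be defined as a function $Q\colon[0,1]^n\to[0,1]$ with three properties:
\begin{enumerate}
\item $Q(u)=0$ if some $u_j$ is $0$, and $Q(u)=u_j$ if all the other coordinates are $1$;
\item $Q$ is non-decreasing in every coordinate;
\item $|Q(u)-Q(v)|\le\sum_j|u_j-v_j|$ for all $u,v$.
\end{enumerate}
The {\it mass} of an $n$-box $B=\prod_j[a_j,b_j]\subseteq[0,1]^n$, with $a_j<b_j$, is $V_Q(B)=\sum_v(-1)^{\#\{j:\,v_j=a_j\}}Q(v)$, where $v$ runs over the vertices of $B$. Copulas are the quasi-copulas for which no mass is negative. Examples are $M^n(u)=\min_ju_j$ and the product copula $\Pi^n(u)=\prod_ju_j$. A {\it $k$-margin} of $Q$ is obtained by setting $n-k$ of the variables equal to $1$. A quasi-copula is {\it supermodular} if it is $2$-increasing in each pair of variables when the others are fixed. Every copula is supermodular, and we regard the identity as the only $1$-(quasi-)copula.

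The range of $V_Q(B)$ is $[-1/3,1]$ for $n=2$ \cite{NQRU} and $[-4/5,1]$ for $n=3$ \cite{DDU}. \'Ubeda-Flores \cite{U} showed that it is $[-9/7,2]$ for $n=4$. Bel\v sak, Omladi\v c, Vuk and Zalar \cite{BOVZ} computed it up to $n=17$ and disproved the conjecture made in \cite{U}. Omladi\v c, Vuk and Zalar then determined it in every dimension \cite{OVZ1}, which settled \cite[Open Problem 5]{AMD}. They also treated $k$-increasing quasi-copulas \cite{OVZ2}, where positivity is imposed on all $k$-dimensional sections.

In statistics, quasi-copulas arise as pointwise infima and suprema of sets of copulas \cite{RU}, and such a set is often specified by its margins. The resulting quasi-copulas inherit those margins, while their other sections need not have any positivity property. For instance, for $n\ge3$ the pointwise bounds of the $n$-copulas whose $(n-1)$-margins all equal $\Pi^{n-1}$ give mass $-3^{1-n}$ to a certain box \cite[Lemma 3.6]{KST}; see \cite{NU} for $n=3$. This leads us to ask how much information on the $k$-margins restricts the mass. For $k=1$ there is no restriction, and we are back to the problem above. To our knowledge, the extremes for $k\ge2$ have not been determined before.

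In Section \ref{sec:cop} the $k$-margins are arbitrary copulas. We obtain the exact extremes for all $k<n$ when $n\le4$ or $n\ge40$. The proof also covers $k=1$ in every dimension, where it recovers the results of \cite{U,OVZ1}. In Section \ref{sec:given} the margins are prescribed. We treat an arbitrary symmetric margin, with an error that is negligible for $k\le(1/2-\varepsilon)n$, and then the product copula for all $k<n$, asymptotically in $n$. In particular, if all the $(n-1)$-margins equal $\Pi^{n-1}$, the extremes are still $\pm(0.463\ldots+o(1))\,2^{n-1}/n$. Section \ref{sec:concl} lists what remains open.

Linear programming was brought to this problem in \cite{DDU}, and symmetrization and duality are the tools of \cite{OVZ1,OVZ2}. We use these ideas, but our proofs do not depend on the results of those papers. The analogous problem for monotone set functions, without a Lipschitz condition, was solved in \cite{GM}.

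\section{The mass distribution when the margins are copulas}\label{sec:cop}

Throughout, $1\le k\le n-1$, $x_+=\max(x,0)$, and
$$r=n-k,\qquad c_i=\binom{n-1}{i}\quad(0\le i\le n-1).$$
We treat both extremes together by fixing a sign $\sigma\in\{1,-1\}$, maximizing $\sigma V_Q(B)$, and writing $I=\{0\le i\le n-1:(-1)^i=\sigma\}$.

Put $w_0=0$, $w_i=1+1/r$ for $1\le i<k$, and $w_i=1$ for $i\ge k$. Let $\gamma$ be the largest $c_i$ with $i$ odd and $i<k$, with $\gamma=0$ if $k=1$, and let
$$\theta(\lambda)=\min\left\{1,\ \frac{\big(\lambda-r(\gamma-\lambda)_+\big)_+}{n-1}\right\}.$$
We define $\lambda_+$ and $\lambda_-$ by the piecewise linear equations
\begin{equation}\label{eq:lambda}
\lambda_+=\sum_{i\text{ even}}(c_i-w_i\lambda_+)_+,\qquad
\lambda_-+\theta(\lambda_-)=\sum_{i\text{ odd}}(c_i-w_i\lambda_-)_+ .
\end{equation}
The left sides increase strictly from $0$, and the right sides are non-increasing and positive at $0$. So each equation has a unique positive solution.

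\begin{theorem}\label{th:main}
Suppose that $n\ge40$ or $k=1$. If $Q$ is an $n$-quasi-copula whose $k$-margins are copulas, or merely supermodular, then
$$-\lambda_-\le V_Q(B)\le\lambda_+$$
for every $n$-box $B$. Each bound is attained by a quasi-copula whose $k$-margins are copulas. Moreover, as $n\to\infty$, uniformly in $k$,
\begin{equation}\label{eq:asym}
\lambda_\pm\sim\frac{n-k}{n-k+1}\cdot\frac{2^n}{\sqrt{2\pi n}}.
\end{equation}
\end{theorem}

We need two lemmas, valid for all $n$ and $k$. Given $Q$ and $B$, put $h_j=b_j-a_j$ and $g_j=1-b_j$. Let $a,h,g$ be the arithmetic means of the $a_j,h_j,g_j$, so that $a+h+g=1$. Let $\tau$ be a uniformly random permutation of $\{1,\ldots,n\}$. Denote by $v^i$ the vertex with coordinate $a_j$ for $j\in\{\tau(1),\ldots,\tau(i)\}$ and $b_j$ otherwise. For $i\le k$, let $\bar v^i$ be $v^i$ with the coordinates $\tau(k+1),\ldots,\tau(n)$ replaced by $1$. We set
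$$q_i=\E\,Q(v^i),\qquad m_i=\E\,Q(\bar v^{\min(i,k)}),\qquad \delta_i=q_i-q_{i+1},\qquad s_i=m_i-m_{i+1}.$$

\begin{lemma}\label{le:av}
For every $Q$ and $B$ we have
\begin{gather}
V_Q(B)=\sum_{i=0}^n(-1)^i\binom ni q_i=\sum_{i=0}^{n-1}(-1)^ic_i\delta_i,\label{eq:V}\\
0\le\delta_i\le h\quad(0\le i<n),\qquad q_n\ge0,\qquad 0\le m_i-q_i\le rg\quad(0\le i\le k).\label{eq:con}
\end{gather}
Also $m_1\le a$ and $s_0\ge h-(k-1)g$. If the $k$-margins of $Q$ are supermodular, then $s_0\ge s_1\ge\cdots\ge0$.
\end{lemma}

\begin{proof}
The vertex $v^i$ is uniform among the $\binom ni$ vertices with $i$ lower endpoints, and Pascal's rule then gives \eqref{eq:V}. We have $v^i\ge v^{i+1}$ and $\bar v^i\ge v^i$, with expected $\ell^1$ distances $h$ and $rg$. This gives \eqref{eq:con}. Next, $Q(\bar v^1)\le a_{\tau(1)}$ gives $m_1\le a$, and the Lipschitz condition gives $m_0\ge1-kg$. Hence $s_0\ge h-(k-1)g$. Finally, for $i\le k-2$, supermodularity in the variables $\tau(i+1),\tau(i+2)$ gives $m_i-2m_{i+1}+m_{i+2}\ge0$ after averaging, while $s_{k-1}\ge0$ and $s_i=0$ for $i\ge k$.
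\end{proof}

The second lemma is a converse. It uses McShane's extension formula \cite{McS}, as do the known bounds for quasi-copulas with prescribed values \cite{LP,RU}.

\begin{lemma}\label{le:ext}
Let $C$ be a symmetric $k$-quasi-copula and $0\le a<b\le1$. Put $h=b-a$, $g=1-b$ and, for $i\le k$, $m_i=C(a,\ldots,a,b,\ldots,b)$ with $i$ entries $a$. If $q_0,\ldots,q_n$ satisfy \eqref{eq:con}, then there is an $n$-quasi-copula whose $k$-margins all equal $C$ and whose value is $q_i$ at each vertex of $[a,b]^n$ with $i$ entries $a$.
\end{lemma}

\begin{proof}
Write $q(v)$ for the value required at the vertex $v$. With $K$ running over the $k$-subsets of $\{1,\ldots,n\}$, define
\begin{gather*}
U(u)=\min_KC(u_K),\qquad L(u)=\max_K\Big(C(u_K)-\sum_{j\notin K}(1-u_j)\Big),\\
A(u)=\min_v\Big(q(v)+\sum_j(u_j-v_j)_+\Big),\qquad Q=\min\{U,\max(L,A)\}.
\end{gather*}
All four functions are non-decreasing and $1$-Lipschitz, and $0\le Q\le U\le M^n$. If $u_j=1$ for $j\notin K$, symmetry and monotonicity of $C$ give $U(u)=C(u_K)\le L(u)$, so $Q(u)=C(u_K)$. Thus $Q$ is a quasi-copula with the required margins.

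Let $v$ be a vertex with $i$ entries $a$. Since all the $\delta_l$ lie in $[0,h]$, we have $A(v)=q_i$. If $K$ contains $j$ of these $i$ positions, then
$$C(v_K)=m_j\ge q_j\ge q_i\ge q_j-(i-j)h\ge m_j-rg-(i-j)h=C(v_K)-\sum_{l\notin K}(1-v_l).$$
Hence $L(v)\le q_i\le U(v)$, and $Q(v)=q_i$.
\end{proof}

Some of our extremal margins are checkerboard copulas. For $x+y+z=k$, let $\langle x,y,z\rangle$ be the uniform law on the words with $x$ letters $0$, $y$ letters $1$ and $z$ letters $2$. Take a mixture of these laws under which each letter is $0,1,2$ with probabilities $a,h,g$. Draw a word, and replace its letters $0,1,2$ by independent uniform points of $[0,a]$, $[a,a+h]$, $[a+h,1]$, respectively. This defines a symmetric $k$-copula. Its $m_i$ is the probability that the word begins with $i$ zeros and contains no $2$.

\begin{proof}[Proof of Theorem \ref{th:main}]
Let $(\lambda,\theta)=(\lambda_+,0)$ if $\sigma=1$, and $(\lambda,\theta)=(\lambda_-,\theta(\lambda_-))$ if $\sigma=-1$. In both cases
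\begin{equation}\label{eq:root}
\sum_{i\in I}(c_i-w_i\lambda)_+=\lambda+\theta.
\end{equation}
Let $\gamma_\sigma$ be the largest $c_i$ with $i\in I$ and $1\le i<k$, or $0$ if there is none. Put $P=\lambda+\min\{\lambda/r,(\gamma_\sigma-\lambda)_+\}$. The definition of $\theta$ gives
\begin{equation}\label{eq:P}
(n-1)\theta+r(P-\lambda)\le\lambda.
\end{equation}
For $1\le i\le n-2$ define
$$y_i=\begin{cases}\min(c_i,P),&i\le(n-1)/2,\\ \max\{\lambda,\min(c_i,P)\},&i>(n-1)/2.\end{cases}$$

{\it Step 1.} We claim that
\begin{equation}\label{eq:claim}
\sum_{i=1}^{k-1}y_is_i\le\lambda(m_1-m_k).
\end{equation}
This is trivial for $k=1$, so let $n\ge40$ and $\nu=\lfloor n/2\rfloor$. The number $c^*=\max_{i\in I}c_i$ is at least $c_{\nu-1}$. Put $\beta=4^{-\nu}\binom{2\nu}{\nu}$. Then $c_{\nu-1}$ equals $2^{n-1}\beta$ for even $n$, and $2^{n-1}\beta\nu/(\nu+1)$ for odd $n$. By Wallis' inequality $\beta\ge(\pi(\nu+1/2))^{-1/2}$,
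$$(n-2)c^*\ge\frac{2\nu-3}{\sqrt{\pi(\nu+1/2)}}\,2^{n-1}\ge4.6\cdot2^{n-1}.$$
From \eqref{eq:root} we get $\lambda+1\ge c^*-2\lambda$, and therefore $(n-2)\lambda\ge\frac32\,2^{n-1}$.

With $x=\min(c_i,P)\le2\lambda$, we have $y_i+y_{n-1-i}\le x+\max(\lambda,x)\le\lambda+\frac32c_i$. Summing over $i$,
$$2\sum_{i=1}^{n-2}y_i\le(n-2)\lambda+\tfrac32\,2^{n-1}\le2(n-2)\lambda.$$
The indices with $y_i<\lambda$ form an initial segment, so every partial sum $\sum_{i=1}^j(y_i-\lambda)$ is at most $0$. Since the $s_i$ are non-negative and non-increasing, summation by parts gives \eqref{eq:claim}.

{\it Step 2: the bound.} Put $\alpha_{-1}=0$, $\alpha_0=-\theta$, $\alpha_i=y_i$ for $1\le i<k$, and $\alpha_i=\lambda$ for $i\ge k$. For $i\in I$ we have $\alpha_i\ge\min(c_i,w_i\lambda)$, so $c_i\delta_i\le(c_i-w_i\lambda)_+h+\alpha_i\delta_i$. For $i\notin I$ we have $-c_i\delta_i\le\alpha_i\delta_i$. By \eqref{eq:V}, \eqref{eq:root} and $q_n\ge0$,
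\begin{align*}
\sigma V_Q(B)&\le(\lambda+\theta)h+\sum_{i=0}^{k-1}\alpha_i\delta_i+\lambda q_k\\
&=(\lambda+\theta)h+\sum_{i=0}^{k-1}\alpha_is_i+\lambda m_k+\sum_{i=0}^k(\alpha_{i-1}-\alpha_i)(m_i-q_i).
\end{align*}
The sequence $\alpha_0,\ldots,\alpha_k$ is unimodal, is bounded above by $P$, and ends at $\lambda$. Thus $\sum_{i=0}^k(\alpha_{i-1}-\alpha_i)_+\le\theta+P-\lambda$. Using \eqref{eq:claim}, Lemma \ref{le:av} and \eqref{eq:P}, we obtain
\begin{align*}
\sigma V_Q(B)&\le(\lambda+\theta)h-\theta s_0+\lambda m_1+(\theta+P-\lambda)rg\\
&\le\lambda(a+h)+\big((n-1)\theta+r(P-\lambda)\big)g\le\lambda.
\end{align*}

{\it Step 3: attainment.} Let $T=\{i\in I:i\ge1,\ c_i\ge w_i\lambda\}$ and $t=\#\{i\in T:i<k\}$. If $\sigma=-1$, then $t\ge1$ exactly when $\theta=0$. We take $q_n=0$, $\delta_i=h$ for $i\in T$, and all other $\delta_i=0$ except as stated below. We put $a=q_1$, and choose $h$ so that $a+h+g=1$.

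Suppose first that $\theta\in\{0,1\}$. Take $g=th/r$, with $\delta_0=h$ if $\sigma=1$ and $\delta_0=\theta h$ if $\sigma=-1$. For $C=M^k$ we have $m_0=a+h$ and $m_i=a$ for $i\ge1$. Then $0\le m_i-q_i\le th=rg$ for $1\le i\le k$. Also $m_0-q_0=h-\delta_0$, which is either $0$, or $h$ with $t\ge1$. So Lemma \ref{le:ext} applies, and by \eqref{eq:root} the resulting mass $V$ satisfies
$$\sigma V-\lambda(a+h+g)=h\sum_{i\in T}(c_i-w_i\lambda)+\sigma\delta_0-\lambda h=0.$$

Suppose now that $0<\theta<1$. Then $\sigma=-1$, $t=0$ and $(n-1)\theta=\lambda-r(\gamma-\lambda)_+$. Take $g=h/(n-1)$. If $\gamma>\lambda$, also take $\delta_j=rg\le h$ for one odd $j<k$ with $c_j=\gamma$. Let $C$ be the checkerboard copula given by
$$a\langle k,0,0\rangle+rg\langle0,k,0\rangle+kg\langle0,k-1,1\rangle.$$
It has $m_0=a+rg$ and $m_i=a$ for $i\ge1$, so \eqref{eq:con} holds. The resulting mass satisfies
$$-V-\lambda(a+h+g)=h(\lambda+\theta)+rg(\gamma-\lambda)_+-\lambda h-\lambda g=0.$$

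{\it Step 4: asymptotics.} Let $c=\max_ic_i\sim2^n/\sqrt{2\pi n}$. For fixed $N$, the $N$ largest $c_i$ with $i\in I$ are $(1-o(1))c$. So \eqref{eq:root} gives $\lambda+1\ge N(1-o(1))c-N(1+1/r)\lambda$. As $N$ is arbitrary, $\lambda\ge(1-o(1))\,cr/(r+1)$. In particular $\lambda>1$ for large $n$, so some $i\ge1$ has $c_i>w_i\lambda$. Then $c_i\ge c/3$, whence $i=n/2+O(\sqrt n)$. If $i<k$, we get $\lambda<cr/(r+1)$. Otherwise $r\ge n/3$ and $\lambda<c=(1+o(1))\,cr/(r+1)$.
\end{proof}

For $k=1$ and $n=2,3,4$, the equations \eqref{eq:lambda} give $(\lambda_-,\lambda_+)=(1/3,1)$, $(4/5,1)$ and $(9/7,2)$. We now complete the tetravariate case.

\begin{theorem}\label{th:four}
If the trivariate margins of a $4$-quasi-copula $Q$ are copulas, or merely supermodular, then $-6/5\le V_Q(B)\le4/3$ for every $4$-box $B$. Both bounds are attained with trivariate margins that are copulas. If only the bivariate margins are required to be copulas, the bounds $-9/7$ and $2$ are still attained.
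\end{theorem}

\begin{proof}
Apply Lemma \ref{le:av} with $k=3$ and $r=1$. We have $V_Q(B)=\delta_0-3\delta_1+3\delta_2-\delta_3$, so
$$V_Q(B)\le\tfrac43(h+2\delta_2)\le\tfrac43(h+2q_2-q_3)\le\tfrac43(h+2m_2-m_3+g)\le\tfrac43(h+m_1+g)\le\tfrac43.$$
For the other bound, add the inequalities $-\delta_0\le-\frac35\delta_0$, $3\delta_1\le\frac65h+\frac95\delta_1$ and $\delta_3-3\delta_2\le\frac65q_2$. This gives
$$-V_Q(B)\le\tfrac65h+\tfrac35(4q_1-q_0-q_2)\le\tfrac65(h+g)+\tfrac35(4m_1-m_0-m_2)\le\tfrac65(h+g+m_1)\le\tfrac65.$$
Example \ref{ex:small} shows attainment.
\end{proof}

\begin{example}\label{ex:small}
Consider the checkerboard copulas
\begin{align*}
C_1&:\ \tfrac27\langle2,0,0\rangle+\tfrac27\langle1,1,0\rangle+\tfrac17\langle0,2,0\rangle+\tfrac27\langle0,1,1\rangle,\\
C_2&:\ \tfrac35\langle2,1,0\rangle+\tfrac3{10}\langle0,2,1\rangle+\tfrac1{10}\langle0,0,3\rangle,\\
C_3&:\ \tfrac15\langle2,0,0\rangle+\tfrac25\langle1,1,0\rangle+\tfrac25\langle0,1,1\rangle.
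\end{align*}
Each row below satisfies \eqref{eq:con}, so Lemma \ref{le:ext} turns it into a quasi-copula.
\begin{center}
\begin{tabular}{ccccccc}
$n$&$k$&margin&$[a,b]$&$(m_0,\ldots,m_k)$&$(q_0,\ldots,q_n)$&mass\\\hline
4&2&$C_1$&$[3/7,6/7]$&$(5,3,2)/7$&$(3,3,0,0,0)/7$&$-9/7$\\
4&2&$M^2$&$[1/2,1]$&$(2,1,1)/2$&$(2,1,1,0,0)/2$&$2$\\
4&3&$C_2$&$[2/5,4/5]$&$(3,2,1,0)/5$&$(2,2,0,0,0)/5$&$-6/5$\\
4&3&$M^3$&$[1/3,2/3]$&$(2,1,1,1)/3$&$(2,1,1,0,0)/3$&$4/3$\\
3&2&$C_3$&$[2/5,4/5]$&$(3,2,1)/5$&$(2,2,0,0)/5$&$-4/5$
\end{tabular}
\end{center}
The last row, together with $V_Q([0,1]^3)=1$, shows that the extremes for $n=3$ and $k=2$ are still $-4/5$ and $1$.
\end{example}

For $n=4$ and $k=3$, equation \eqref{eq:lambda} gives $\lambda_-=1<6/5$. Some restriction on $n$ is therefore necessary in Theorem \ref{th:main}.

\section{The mass distribution when the margins are prescribed}\label{sec:given}

For a symmetric $k$-quasi-copula $C$, let $\mu_n^\sigma(C)$ be the supremum of $\sigma V_Q(B)$ over all $n$-boxes $B$ and all $n$-quasi-copulas $Q$ whose $k$-margins all equal $C$. The extreme masses in this class are $-\mu_n^{-1}(C)$ and $\mu_n^{1}(C)$. For $h,\Delta\ge0$ put
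$$\Psi(h,\Delta)=\max\Big\{\sum_{i\in I}c_ix_i:\ 0\le x_i\le h,\ \sum_{i\in I}x_i\le\Delta\Big\}.$$
The maximum is found by filling the indices of $I$ nearest to $(n-1)/2$ first. We set $x_i=0$ for $i\notin I$.

\begin{theorem}\label{th:diag}
Let $C$ be a symmetric $k$-quasi-copula with diagonal section $d(t)=C(t,\ldots,t)$. For either sign $\sigma$,
$$\Big|\mu_n^\sigma(C)-\max_{0\le h\le1}\Psi\big(h,d(1-h)\big)\Big|\le\sum_{i<k}c_i.$$
If $k\le(1/2-\varepsilon)n$ with $\varepsilon>0$ fixed, the relative error is exponentially small in $n$, uniformly in $C$.
\end{theorem}

\begin{proof}
Fix $h\in(0,1]$ and an optimal $x$ for $\Psi(h,d(1-h))$. On $[1-h,1]^n$ take $q_i=m_i$ for $i\le k$ and $\delta_i=x_i$ for $i\ge k$. Since $m_k=d(1-h)$, Lemma \ref{le:ext} applies, and \eqref{eq:V} gives $\mu_n^\sigma(C)\ge\Psi(h,d(1-h))-\sum_{i<k}c_i$.

Conversely, take $Q$ in the class and any box $B$. We may suppose that $h_1$ is the shortest edge. Let $f_i^+$ and $f_i^-$ be the averages of $Q$ over the vertices with $i$ lower endpoints among the coordinates $2,\ldots,n$ and with first coordinate $b_1$ and $a_1$, respectively. Both sequences are non-increasing. Moreover, $\xi_i=f_i^+-f_i^-\in[0,h_1]$ and $V_Q(B)=\sum_i(-1)^ic_i\xi_i$. Since $a_j\le1-h_1$ for all $j$,
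\begin{equation}\label{eq:var}
\xi_k+\sum_{i=k}^{n-2}(\xi_{i+1}-\xi_i)_+\le\xi_k+\sum_{i=k}^{n-2}(f_i^--f_{i+1}^-)\le f_k^+\le d(1-h_1).
\end{equation}

For $0\le t<h_1$, split $\{i\ge k:\xi_i>t\}$ into maximal intervals of integers. The integral over $t$ of their number is the left side of \eqref{eq:var}. In each such interval $J$ that meets $I$, mark the first index $i^*\in J\cap I$ maximizing $c_i$. Pair every other $i\in J\cap I$ with its neighbour in the direction of $i^*$. By unimodality, the neighbour has a coefficient at least $c_i$, so $\sigma\sum_{i\in J}(-1)^ic_i\le c_{i^*}$. Intervals that miss $I$ contribute negatively. Let $x_i$ be the measure of the set of $t$ for which $i$ is marked. Then $x_i\le h_1$ and $\sum x_i\le d(1-h_1)$, and integration over $t$ gives
$$\sigma\sum_{i\ge k}(-1)^ic_i\xi_i\le\sum_{i\in I}c_ix_i\le\Psi\big(h_1,d(1-h_1)\big).$$
The terms with $i<k$ add at most $\sum_{i<k}c_i$.

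Finally, $d(1-h)\ge1-kh$, so $h=1/(k+1)$ gives $\Psi(h,d(1-h))\ge\max_{i\in I}c_i/(k+1)\ge2^{n-2}/n^2$. The last assertion follows from Hoeffding's inequality.
\end{proof}

For independent margins we can cover all values of $k$. Let $G(x)=\operatorname{erf}(\sqrt2\,x)$, and define
$$F(\kappa)=\sup_{y>0}\,y\,G\!\left(\frac{e^{-\kappa y}}{y}\right)\quad(\kappa\ge0),\qquad
H(\rho)=\max_{x>0}\frac{\rho\,G(x)}{\rho+2x}\quad(\rho>0).$$
Let $z_r$ be the positive solution of $z=2e^{-1-z/r}$. It increases from $z_1=0.463\ldots$ to the limit $2/e$.

\begin{theorem}\label{th:ind}
Let $n\to\infty$, with $1\le k=k(n)\le n-1$ and $r=n-k$. For either sign $\sigma$, the number $\mu=\mu_n^\sigma(\Pi^k)$ behaves as follows.
\begin{enumerate}
\item[(i)] If $k/\sqrt n\to\kappa\in[0,\infty)$, then $\displaystyle\mu\sim F(\kappa)\,\frac{2^{n-2}}{\sqrt n}$.
\item[(ii)] If $k/\sqrt n\to\infty$ and $r/\sqrt n\to\infty$, then $\displaystyle\mu\sim2^{n-2}\,\frac{\ln(k/\sqrt n)}{\min(k,n/2)}$.
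\item[(iii)] If $r=O(\sqrt n)$, then $\displaystyle\mu\sim\frac{2^{n-2}}{n}\max\big\{2z_r,\ H(r/\sqrt n)\ln n\big\}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Errors $o(2^n/n)$ are negligible in all three cases. All estimates below are uniform in the quasi-copula and in the box. The parameter $\varepsilon\in(0,1)$ is fixed while $n\to\infty$, and then tends to $0$.

{\it Step 1: common estimates.} The function $\Psi$ is non-decreasing in both arguments and homogeneous of degree one. With $c=\max_ic_i=O(2^n/\sqrt n)$, it satisfies
\begin{equation}\label{eq:Psi1}
\Psi(h,\Delta)\le\min(2^{n-2}h,\,c\Delta),\qquad\Psi(h,\Delta+\Delta')\le\Psi(h,\Delta)+c\Delta'.
\end{equation}
Moreover, uniformly in $h,\Delta>0$,
\begin{equation}\label{eq:Psi2}
\Psi(h,\Delta)=(1+o(1))\,2^{n-2}h\,G\!\left(\frac{\Delta}{h\sqrt n}\right).
\end{equation}
Indeed, the optimum uses the indices of one parity within $\Delta/h+O(1)$ of $n/2$. For bounded $\Delta/(h\sqrt n)$, these satisfy $c_i\sim2^{n-1}\sqrt{2/(\pi n)}\,e^{-2(i-n/2)^2/n}$ uniformly, and consecutive terms have ratio $1+o(1)$. Comparison with the integral gives \eqref{eq:Psi2}. Large values of $\Delta/(h\sqrt n)$ follow by monotonicity and \eqref{eq:Psi1}.

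Let $p=\lfloor n/2-\sqrt{n\ln n}\rfloor$ and $p'=n-p$. By Hoeffding's inequality, the sums of $\binom ni$ and of $c_i$ over the indices outside $(p,p')$ are $O(2^n/n^2)$. For every $Q$ in the class and every box, Lemma \ref{le:av} therefore gives
\begin{equation}\label{eq:up}
\sigma V_Q(B)\le\Psi(h,q_p-q_{p'})+o(2^n/n).
\end{equation}
By Maclaurin's inequality, $m_i\le\E\prod_{j\le i}a_{\tau(j)}\le a^i$ for $i\le k$. Hence
\begin{equation}\label{eq:mac}
q_p-q_{p'}\le m_p\le e^{-h\min(k,p)}.
\end{equation}
The $s_i$ are non-increasing with sum at most $1$, so $s_p=O(1/n)$. The partial sums $\sum_{i\le j}(-1)^ic_i=(-1)^j\binom{n-2}{j}$ are at most $c$ in absolute value. Summation by parts and the tail estimate give
\begin{equation}\label{eq:alt}
\sum_{p\le i<p'}(-1)^ic_is_i=o(2^n/n),\qquad\sum_{i=0}^n(-1)^i\binom nim_i=\sum_{i=0}^{n-1}(-1)^ic_is_i=o(2^n/n).
\end{equation}

For lower bounds we use cubes $[a,b]^n$. There $m_i=a^ib^{k-i}$ for $i\le k$, and $s_i=hm_i/b\le h$ for $i<k$. We claim that
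\begin{equation}\label{eq:low}
\mu\ge\Psi(h-s_p,\Delta)-o(2^n/n)\qquad\text{if $0\le\Delta\le m_{p'}$, and either $\Delta\le rg$ or $k\le p$.}
\end{equation}
Take an optimal $x$ for $\Psi(h-s_p,\Delta)$, replace its entries outside $[p,p')$ by $0$, and put $q_i=(m_i-\sum_{j<i}x_j)_+$. Then \eqref{eq:con} holds, and $\delta_i=s_i+x_i$ for $p\le i<p'$. Lemma \ref{le:ext}, \eqref{eq:V} and \eqref{eq:alt} prove the claim.

{\it Step 2: case (i).} Write $h=y/\sqrt n$. By \eqref{eq:Psi2}--\eqref{eq:mac},
$$\mu\le(1+o(1))\,F(k/\sqrt n)\,2^{n-2}/\sqrt n+o(2^n/n).$$
The function $F$ is finite and non-increasing. The substitution $y\mapsto ty$ shows that $F(\kappa/t)\le tF(\kappa)$ for $t\ge1$. Thus $\limsup F(k/\sqrt n)\le F(\kappa)$. For the lower bound, fix $y>0$ and apply \eqref{eq:low} with $g=0$, $h=y/\sqrt n$ and $\Delta=(1-h)^k\to e^{-\kappa y}$. Here $k\le p$ and $s_p=0$. Now use \eqref{eq:Psi2} and take the supremum over $y$.

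{\it Step 3: case (ii).} Put $N=\ln(k/\sqrt n)\to\infty$ and $\ell=\min(k,n/2)\sim\min(k,p)$. If $h\le N/\min(k,p)$, then \eqref{eq:Psi1} and \eqref{eq:up} give $\sigma V_Q(B)\le(1+o(1))2^{n-2}N/\ell$. Otherwise \eqref{eq:mac} gives $q_p-q_{p'}\le\sqrt n/k$, and $\sigma V_Q(B)\le O(2^n/k)=o(2^nN/\ell)$.

For the lower bound, fix $x>0$ and take
$$h=(1-\varepsilon)N/\ell,\qquad\Delta=xh\sqrt n,\qquad g=\Delta/r=o(h).$$
Then $h\sqrt n\le2Ne^{-N}\to0$, while $m_p$ and $m_{p'}$ are both $e^{-(1-\varepsilon+o(1))N}$. Hence $\Delta\le m_{p'}$ for large $n$, and $s_p=o(h)$. By \eqref{eq:low} and \eqref{eq:Psi2}, $\mu\ge(1-\varepsilon-o(1))\,G(x)\,2^{n-2}N/\ell$. Let $x\to\infty$.

{\it Step 4: lower bounds in case (iii).} From now on $\rho=r/\sqrt n$ is bounded, and $k\ge p'$ for large $n$. Let $x$ attain the maximum defining $H(\rho)$, and take
$$h=(1-\varepsilon)\frac{\rho}{\rho+2x}\cdot\frac{\ln n}{n},\qquad g=\frac{xh}{\rho},\qquad\Delta=rg=xh\sqrt n.$$
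Then $n(h/2+g)=\frac12(1-\varepsilon)\ln n$, so $m_p$ and $m_{p'}$ are both $n^{-(1-\varepsilon)/2+o(1)}$. Since $\Delta=O(n^{-1/2}\ln n)$, we again have $\Delta\le m_{p'}$ and $s_p=o(h)$. Therefore
$$\mu\ge(1-\varepsilon-o(1))\frac{2^{n-2}}{n}H(\rho)\ln n-o(2^n/n).$$

For the second lower bound take $h=2/n$, $g=z_r/(rn)$ and $\eta=(1-\varepsilon)z_r/n\le rg$. For $p\le i<p'$ we have
$$s_i=(1+o(1))\frac2ne^{-1-z_r/r}=(1+o(1))\frac{z_r}{n}.$$
As $z_r<2/e$, both $s_i-\eta$ and $s_i+\eta$ lie in $[0,h]$ for large $n$. Put $q_i=m_i-\eta$ if $p<i<p'$ and $(-1)^i=-\sigma$, and $q_i=m_i$ otherwise. Then \eqref{eq:con} holds. Lemma \ref{le:ext}, \eqref{eq:V} and \eqref{eq:alt} give
$$\mu\ge(1-\varepsilon-o(1))\,z_r\,2^{n-1}/n.$$

{\it Step 5: the upper bound in case (iii) when $\Lambda:=n(h/2+g)\ge\sqrt{\ln n}$.} We first show that, for large $n$ and $n/4\le i\le k$,
\begin{equation}\label{eq:thin}
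m_i\le2\exp\big(-(i-n^{2/3})h-(k-n^{2/3})g\big).
\end{equation}
Let $\alpha=(i-n^{2/3})/n$ and $\beta=(k-n^{2/3})/n$. Let $X_1,\ldots,X_n$ be independent, with $X_j$ chosen as $a_j$, $b_j$ or $1$ with probabilities $\alpha$, $\beta-\alpha$ and $1-\beta$. Then
$$\E\prod_jX_j=\prod_j(1-\alpha h_j-\beta g_j)\le e^{-n\alpha h-n\beta g}.$$
Let $N_1$ count the choices of the first kind, and $N_2$ those of the first two kinds. By Chebyshev's inequality, with probability at least $1/2$ we have $N_1\le i$ and $N_2\le k$. Given any such values of $N_1,N_2$, the positions of the choices are uniformly random, so $X$ can be coupled to dominate $\bar v^i$. The conditional expectation of $\prod_jX_j$ is then at least $m_i$. This proves \eqref{eq:thin}.

If $\Lambda>\frac12(1+\varepsilon)\ln n$, then \eqref{eq:thin} gives $m_p=o(n^{-1/2})$. So $\sigma V_Q(B)\le o(2^n/n)$ by \eqref{eq:Psi1} and \eqref{eq:up}.

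Otherwise, apply \eqref{eq:thin} with $i=\lceil n/4\rceil$ to get $s_p\le m_i/(p-i)=O(e^{-\Lambda/3}/n)$. Since $\Lambda\ge\sqrt{\ln n}$,
$$q_p-q_{p'}\le rg+(p'-p)s_p=rg+o(n^{-1/2}).$$
With $x=rg/(h\sqrt n)$ we have $h=\dfrac{2\Lambda}{n}\cdot\dfrac{\rho}{\rho+2x}$. Hence \eqref{eq:Psi1}--\eqref{eq:up} give
$$\sigma V_Q(B)\le\Psi(h,rg)+o(2^n/n)\le(1+\varepsilon+o(1))\frac{2^{n-2}}nH(\rho)\ln n+o(2^n/n).$$

{\it Step 6: the upper bound in case (iii) when $\Lambda<\sqrt{\ln n}$.} The coefficients $\binom ni$ of each parity add up to $2^{n-1}$, and $0\le m_i-q_i\le rg$ for $i\le k$. So \eqref{eq:V}, \eqref{eq:alt} and the tail estimate give
\begin{equation}\label{eq:first}
|V_Q(B)|\le2^{n-1}rg+o(2^n/n).
\end{equation}

A second bound comes from the standard argument for the influences of a monotone function \cite[Chapter 2]{OD}. For a function $f$ on the vertices of $B$, let $D_jf$ be its mean increment along the $2^{n-1}$ edges in direction $j$. The increments of $Q$ are non-negative, so $|V_Q(B)|\le2^{n-1}D_jQ$ for every $j$.

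Let $R$ consist of $r$ indices with the smallest values of $1-a_j$. The functions $Q$ and $\Pi^n$ agree when the coordinates in $R$ are replaced by $1$. Both are non-decreasing and $1$-Lipschitz, so $|Q-\Pi^n|\le\sum_{j\in R}(1-a_j)\le r(h+g)$ at every vertex. The numbers $\frac12D_jf$ are the coefficients of $f$ on the $n$ orthonormal coordinate signs. By Bessel's inequality,
\begin{equation}\label{eq:bessel}
\sum_j\big(D_j(Q-\Pi^n)\big)^2\le4r^2(h+g)^2\le16r^2\Lambda^2/n^2.
\end{equation}

By Markov's inequality, the set $J=\{j:h_j\le(1+\varepsilon)h,\ g_j\le n^{-1/2}\}$ has at least $\varepsilon n/(1+\varepsilon)-\Lambda\sqrt n\ge\varepsilon n/3$ elements for large $n$. By \eqref{eq:bessel}, some $j\in J$ satisfies
$$|D_j(Q-\Pi^n)|=O_\varepsilon\big(\rho\sqrt{\ln n}/n\big)=o\big(H(\rho)(\ln n)/n\big),$$
where we used $H(\rho)\ge\rho G(1)/(\rho+2)$. For the same $j$, the inequality $he^{-nh/2}\le2/(en)$ gives
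$$D_j\Pi^n=h_j\prod_{l\ne j}\Big(1-g_l-\frac{h_l}2\Big)\le h_je^{-\Lambda+g_j+h_j/2}\le(1+\varepsilon+o(1))\frac2ne^{-1-ng}.$$
Combining these estimates with \eqref{eq:first},
$$|V_Q(B)|\le\frac{2^{n-1}}n\Big((1+\varepsilon)\min\{rng,\ 2e^{-1-ng}\}+o\big(1+H(\rho)\ln n\big)\Big).$$
The first entry of the minimum increases with $ng$ and the second decreases. Both equal $z_r$ at $ng=z_r/r$. So the minimum is at most $z_r$, and the proof is complete.
\end{proof}

Every sequence of pairs $(n,k)$ with $n\to\infty$ has a subsequence in one of the three cases. Also, $H(\rho)$ has the order of $\min(1,\rho)$. It follows that, for large $n$ and with constants independent of $k$,
$$\mu_n^\sigma(\Pi^k)\asymp\frac{2^n}{k+\sqrt n}\left[1+\min\Big(1,\frac{n-k}{\sqrt n}\Big)\ln\Big(1+\frac k{\sqrt n}\Big)\right].$$

\section{Conclusion}\label{sec:concl}

The marginal constraints studied here leave the extreme masses exponentially large. By \eqref{eq:asym}, requiring every proper margin to be a copula asymptotically halves them. Since $F(0)=\sqrt{8/\pi}$, independent $k$-margins do not affect the leading term when $k=o(\sqrt n)$. Independent $(n-1)$-margins reduce the extremes only to $\pm(z_1+o(1))2^{n-1}/n$.

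Two questions remain. First, for copula margins we have not determined the extremes when $5\le n\le39$ and $k\ge2$, and we do not claim that $40$ is the best threshold in Theorem \ref{th:main}. Second, prescribed margins that are not symmetric can behave quite differently. For $n\ge3$, monotonicity and the Lipschitz condition show that the copula $(\min(u_1,\ldots,u_{n-1})+u_n-1)_+$ is the only quasi-copula with its $(n-1)$-margins. It would be of interest to characterize the systems of margins that allow exponentially large masses.

\end{document}
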